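# Exact Worst-Case Asymptotic Size of Bootstrap Adequacy Tests in Factor Augmented Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei et al. (2025) test the adequacy of a latent factor quantile regression with a maximum of smoothed, kernel-projected scores. They propose two bootstraps but prove no result on the level. We find the worst-case asymptotic size under heteroscedasticity, for a fixed number of factors, a dimension $d$ between $n/\mathrm{polylog}(n)$ and a power of $n$, and bandwidths $n^{-1/2+c}\le h\lesssim(\log d/n)^{1/4}$.

Both bootstraps can miss a bias and part of the covariance. Even so, if the idiosyncratic covariance is well conditioned, the unprojected test is asymptotically exact below an explicit boundary and has worst-case size one above it. With equal variances and undersmoothing, the boundary is $n\omega^2(\bar g-\underline g)^2=8\tau(1-\tau)\log d$. Here $\omega^2$ is the variance of the leading factor estimation error in the regression index, and $[\underline g,\bar g]$ is the range of the noise density at its $\tau$-quantile. The projected test, with residuals in its weights, has this same boundary at the median and worst-case size one at every other level.

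If the smallest idiosyncratic eigenvalue may decay logarithmically, the worst-case size of the undersmoothed, unprojected test is the power of an explicit Neyman–Pearson test. For two factors and vanishing bias it is $\alpha^{4\kappa/(1+\kappa)^2}$, where $\kappa=\bar g/\underline g$.

## 1 Introduction

Regression on a few principal components is a standard way to use a large panel of correlated covariates. It discards the idiosyncratic components, so one would like to test whether they matter. For conditional means, such tests are given by Fan et al. [1] and by Beyhum and Striaukas [2]. Estimating the factors is cheap in that setting: it biases least squares at order $1/d$ [3, 4], and the test in [1] allows $n$ to be nearly as large as $d^2$.

Recently, Wei et al. [5] introduced the factor augmented quantile regression (FAQR) model and an adequacy test for it. Their statistic combines convolution smoothing [6, 7] with the maximum-score test of Tang et al. [8]. The latter handles heteroscedasticity by a projection weighted with conditional densities, which [5] replaces with kernel weights. Theorem 2 of [5] approximates the score with an error bound larger than $n^{-1/2}$. The authors note that this is too weak for calibration and turn to two bootstraps, which they assess by homoscedastic simulations. Their assumptions, however, allow the noise density to depend on all latent variables.

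In this paper we determine how far a calibration theorem for this test can go. All results concern a fixed number of factors and the growth conditions of Assumption 3. The contributions are as follows.

1. **Null distribution.** We obtain a Gaussian approximation accurate enough for calibration. The score has a bias and a low-rank covariance term that neither bootstrap reproduces (Theorem 1).
2. **A sharp boundary.** If the idiosyncratic eigenvalues are bounded below, the unprojected test is nevertheless valid until the worst-case bias reaches the critical value. We compute this bias exactly, jointly for factor estimation and smoothing, and construct examples that attain it asymptotically (Theorems 2 and 3). The boundary lies at $n\asymp d\log d$, and the default bandwidth of [5] is of exactly the critical order.
3. **Two further limits.** Away from the median, the kernel projection makes the worst-case size one (Theorem 4). Without a fixed lower bound on the eigenvalues, we find the exact worst-case size under undersmoothing and bounded bias (Theorem 5).

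Several ingredients are classical. Kantorovich and Wielandt inequalities have long been used to bound the effect of misspecified weights [9, 10]; our Lemma 4 is a version that couples variance and bias. The insensitivity of Gaussian maxima to weak dependence is familiar from Gumbel limits such as [11]. Pötscher and Preinerstorfer [12] show that bootstrap tests in linear models can have finite-sample size one under unrestricted heteroscedasticity. We know of no earlier determination of the size of the test in [5].

Section 2 describes the test. Section 3 gives its asymptotic properties, and Section 4 the two further limits. Section 5 is a discussion. All proofs are in the Supplementary Materials below.

**Notation.** For matrices, $\|\cdot\|_{\max}$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ are the largest absolute entry, the largest absolute column sum and the operator norm, and $A_j$ is the $j$th row of $A$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ do not depend on $n$, but may depend on the sequence of models.

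## 2 The Adequacy Test

### 2.1 Null Model

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The FAQR model is $X=Bf+u$ and $Q_\tau(Y\mid f,u)=f^\top\gamma^*+u^\top\beta^*$, with $f\in\mathbb R^M$. We work throughout under $H_0:\beta^*=0$, that is,
$$Y=f^\top\gamma^*+\varepsilon,\qquad P(\varepsilon\le0\mid Z)=\tau,\qquad Z=(u^\top,f^\top)^\top .$$
Let $g(\cdot\mid Z)$ be the conditional density of $\varepsilon$. Write $g=g(0\mid Z)$, $\Sigma=\operatorname{Cov}(u)$, $\sigma_j^2=\Sigma_{jj}$ and $\nu=\sqrt{\tau(1-\tau)}$. The leading error from estimating the factors in $f^\top\gamma^*$ is
$$w=\gamma^{*\top}(B^\top B)^{-1}B^\top u,\qquad \omega^2=Ew^2 .$$

### 2.2 Score Statistics

Let $\mathbb X$ be the $n\times d$ data matrix. The columns of $\hat F/\sqrt n$ are its $M$ leading left singular vectors, and $\hat U=(I-\hat F\hat F^\top/n)\mathbb X$. The rows of these matrices are $\hat f_i$ and $\hat u_i$.

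For a kernel $K$ with distribution function $\bar K$, put $\psi_h(t)=\bar K(-t/h)-\tau$. The smoothed quantile regression of $Y$ on $\hat f$ has residuals $r_i=Y_i-\hat f_i^\top\hat\gamma$ satisfying $\sum_i\psi_h(r_i)\hat f_i=0$. With $D=\operatorname{diag}\{K(r_i/h)/h\}$, let
$$\hat U^*=\{I-D\hat F(\hat F^\top D^2\hat F)^{-1}\hat F^\top D\}\hat U .$$
The unprojected and projected statistics are $T^0=\|S^0\|_\infty$ and $T^p=\|S^p\|_\infty$, where
$$S^0=\frac1{\nu\sqrt n}\sum_i\psi_h(r_i)\hat u_i,\qquad S^p=\frac1{\nu\sqrt n}\sum_i\psi_h(r_i)\hat u_i^* .$$
Up to scale, $T^p$ is the statistic of [5]. The weights are printed there with the unobserved errors, for which we substitute the residuals.

### 2.3 Bootstrap Calibration

**Multiplier bootstrap.** Draw independent random signs $s_i$ and $e_i\sim N(-\Phi^{-1}(\tau),1)$. Set
$$T^b=\Big\|\frac1{\nu\sqrt n}\sum_is_i\psi_h(e_i)\hat u_i^*\Big\|_\infty .$$
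The formula printed in [5] has an extra square and the opposite sign of $e_i$. We treat both as misprints, since they put $T^b$ on the wrong scale.

**Residual bootstrap.** Draw $\varepsilon_i^b$ with replacement from the residuals of the penalized smoothed quantile regression of $Y$ on $(\hat u,\hat f)$. The penalty is $\lambda\sum_j\hat\sigma_j|\theta_j|$, where $\hat\sigma_j$ is the empirical standard deviation of the $j$th regressor. Then $T^b$ is $T^0$ recomputed from $Y_i^b=\hat f_i^\top\hat\gamma+\varepsilon_i^b$. Resampling the $r_i$ is also covered.

A test rejects when $P(T^b>T\mid\text{data})\le\alpha$. Its rejection probability is denoted by $\alpha_n$. Every result below holds for both bootstraps.

## 3 Asymptotic Properties

We fix $M$, $K$, $\tau,\alpha\in(0,1)$, $L_0$ and $0<\underline g<\bar g$. The model may change with $n$.

**Assumption 1** (Factor model). $EZ=0$, $\operatorname{Cov}(f)=I_M$, $E(uf^\top)=0$ and $\|Z\|_{\psi_2}\le C$. The matrix $B^\top B$ is diagonal with eigenvalues in $[d/C,Cd]$. Moreover $\|B\|_{\max}\le C$, $\|\Sigma\|_1\le C$ and $\lambda_{\min}(\Sigma)\ge(\log n)^{-C}$.

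**Assumption 2** (Noise and kernel). Almost surely, $g(\cdot\mid Z)$ is $L_0$-Lipschitz and bounded by $\bar g$, and $g\ge\underline g$. The kernel is a symmetric $C^2$ density, and $K,K',K''$ are $O\{(1+|t|)^{-4}\}$.

**Assumption 3** (Growth and tuning).
$$n(\log n)^{-C}\le d\le n^C,\qquad \|\gamma^*\|_2\le(\log n)^C,\qquad n\omega^2\le C\log d,$$
$$n^{-1/2+c}\le h\le C(\log d/n)^{1/4},\qquad \sqrt{\log d}\ll\sqrt n\,\lambda\le(\log n)^C .$$

**Assumption 4** (Variance floor). $\lambda_{\min}(\Sigma)\ge c$.

Assumptions 1, 2 and 4 follow [5]. We have made centring and orthogonality explicit and added a tail condition on the kernel, which the Gaussian kernel satisfies. We do not need the conditions of [5] on $u^\top u$ and $\operatorname{Var}(u_ku_l)$, but the examples in Theorems 2–4 satisfy them. Assumption 3 includes the order of $\lambda$ in Theorem 1 of [5]. Under Assumption 4, $\omega^2\asymp\|\gamma^*\|_2^2/d$.

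In all existence and sharpness statements we also suppose that
$$\bar g^2<2L_0\min(\tau,1-\tau). \tag{1}$$
This ensures that $g=\bar g$ is possible. Every $L_0$-Lipschitz density with $\tau$-quantile zero satisfies $g^2\le 2L_0\min(\tau,1-\tau)$.

Define
$$J=E(gff^\top),\qquad A=E(guf^\top)J^{-1},\qquad \xi=u-Af,$$
$$m_0=E\{\psi_h(\varepsilon)\mid Z\},\qquad m_1=E\{K(\varepsilon/h)\psi_h(\varepsilon)\mid Z\},\qquad R_K=\textstyle\int K^2,$$
$$\mu^0=\frac{\sqrt n}{\nu}E\{(gw+m_0)\xi\},\qquad \mu^p=\mu^0-\frac{\sqrt n}{\nu R_K}A\,E(m_1f).$$
Let $G\sim N(0,\Sigma)$ and $N'\sim N(0,I_M)$ be independent.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then*
$$\sup_t\big|P(T^b\le t\mid\text{data})-P(\|G\|_\infty\le t)\big|\to0\quad\text{in probability}.$$
*If $(T,\mu)=(T^0,\mu^0)$, or if $\tau=1/2$ and $(T,\mu)=(T^p,\mu^p)$, then*
$$\sup_t\big|P(T\le t)-P(\|G+AN'+\mu\|_\infty\le t)\big|\to0 .$$

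In particular, the feasible projection does not remove the term $AN'$, which comes from estimating $\gamma^*$. To describe the worst case, let $\zeta_2=\int t^2K(t)\,dt$ and
$$a=\frac{\bar g-\underline g}{2\sqrt{\bar g\underline g}},\qquad b_F=\frac{\sqrt n\,\omega(\bar g-\underline g)}{2\nu},\qquad b_S=\frac{\sqrt n\,h^2\zeta_2L_0}{2\nu}.$$
Here $b_F$ measures the factor estimation bias and $b_S$ the smoothing bias. Put
$$b_n=\max_{0\le t\le1}\Big\{b_F\sqrt{1-t^2}+b_S\sqrt{1+a^2t^2}\Big\},\qquad \varrho=\frac{\min_j\sigma_j}{\max_j\sigma_j},\qquad \ell_n=\varrho\sqrt{2\log d}.$$
A *configuration* consists of a fixed $\varrho\in(0,1]$ and sequences $(d,h,\omega)$ that obey the bounds of Assumption 3 and $\omega\sqrt d\le(\log n)^C$.

**Theorem 2.**

*(a) Suppose Assumptions 1–4 hold and $\limsup b_n/\ell_n<1$. Then $\alpha_n\to\alpha$ for $T^0$. The same holds for $T^p$ if $\tau=1/2$ and $nh^4=o(\log d)$.*

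*(b) Every configuration with $\liminf b_n/\ell_n>1$ is realized by null models that satisfy Assumptions 1–4 and have $\alpha_n\to1$ for $T^0$. The same holds for $T^p$ if $\tau=1/2$ and $\liminf(b_F+b_S)/\ell_n>1$.*

*(c) If $\varrho=1$ and $\liminf\{(2/\pi)b_F+\sqrt{2/\pi}\,b_S\}/\ell_n>1$, the models in (b) can be chosen with $Z\sim N(0,I)$.*

When $nh^4=o(\log d)$, both $b_n$ and $b_F+b_S$ equal $b_F+o(\ell_n)$. The boundary is then sharp for $T^p$ at the median as well. The next result gives the size on the boundary.

**Theorem 3.** *Consider $T^0$, or $T^p$ with $\tau=1/2$. Suppose Assumptions 1–4 hold, $nh^4\to0$ and $b_F-\ell_n\to x\in\mathbb R$. Then*
$$\limsup\alpha_n\le\alpha+(1-\alpha)\Phi(x).$$
*For every such configuration, some null models attain this limit.*

**Remark 3.1** (Sample size). With equal variances and $nh^4=o(\log d)$, the boundary is
$$n\omega^2(\bar g-\underline g)^2=8\tau(1-\tau)\log d .$$
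For $\|\gamma^*\|_2\asymp1$ this means $n\asymp d\log d$, in contrast with nearly $d^2$ for the mean. The reason is that $E(gu_jw)=O(1/d)$ when $g$ is constant, but it can have order $d^{-1/2}$ when $g$ varies.

**Remark 3.2** (Default bandwidth). The simulations in [5] use $h\sim\nu(\log d/n)^{1/4}$, apart from a floor of $0.05$. Take this bandwidth without the floor, the Gaussian kernel, $\tau=1/2$, $\varrho=1$ and $n\omega^2=o(\log d)$. The boundary for $T^0$ becomes $L_0\sqrt{1+a^2}=4\sqrt2$, and $T^p$ can fail once $L_0>4\sqrt2$. Multiplying $Y$ by $c$ divides $L_0$ by $c^2$ and leaves $a$ unchanged. Validity at this bandwidth therefore depends on the units of $Y$.

## 4 The Role of the Projection and of the Variance Floor

The restriction of $T^p$ to the median cannot be removed, however large $d$ is within our range and however close $\bar g/\underline g$ is to one.

**Theorem 4.** *Let $\tau\ne1/2$ and $Z\sim N(0,I)$. For any loadings, coefficients and tuning that satisfy Assumptions 1 and 3, there is a noise law satisfying Assumption 2 under which $\alpha_n\to1$ for $T^p$.*

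By Theorem 2(a), deleting the projection restores the level on these models whenever $\limsup b_n/\ell_n<1$.

Theorem 2(a) holds because the bootstrap errors are substantial in only a few coordinates, and under Assumption 4 these do not determine the maximum. Without that assumption they can. Consider two laws for $\Xi=(y,z)\in\mathbb R^M\times\mathbb R$:
$$\Xi_0\sim N(0,I_{M+1}),\qquad \Xi_1\sim N\{0,(1+a^2)I_M\}\otimes N(b,1).$$
Define
$$\mathcal C=\Big\{(y,z):\frac{a^2\|y\|_2^2}{2(1+a^2)}+\log\cosh(bz)\le c_\alpha\Big\},\qquad \Psi_M(\alpha,a,b)=P(\Xi_1\notin\mathcal C),$$
where $c_\alpha$ is chosen so that $P(\Xi_0\notin\mathcal C)=\alpha$.

**Theorem 5.** *Consider $T^0$, or $T^p$ with $\tau=1/2$, and fix $b\in[0,\infty)$. Over all sequences satisfying Assumptions 1–3 with $nh^4\to0$ and $b_F\to b$,*
$$\sup\ \limsup_{n\to\infty}\alpha_n=\Psi_M(\alpha,a,b).$$
*Every such sequence also has $\liminf\alpha_n\ge\alpha$.*

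With $\kappa=\bar g/\underline g$, the case $b=0$ gives
$$\Psi_M(\alpha,a,0)=P\Big\{\chi^2_M>\frac{4\kappa}{(1+\kappa)^2}\,\chi^2_{M,1-\alpha}\Big\}.$$
For $M=2$ this is $\alpha^{4\kappa/(1+\kappa)^2}$. A nominal 5% test then has worst-case size 14.7% at $\kappa=4$ and 34.0% at $\kappa=9$.

## 5 Discussion

Below the boundary, and under the variance floor, the adequacy test needs no correction for heteroscedasticity. Since the kernel projection can destroy the level away from the median, we recommend omitting it.

Three questions remain open. We have not treated dimensions that grow faster than every power of $n$. We have not found the exact boundary for $T^p$ at the median when $nh^4\asymp\log d$. Finally, our extremal designs have uncorrelated but dependent latent variables, as the model permits. The sharp constants under independence may differ, although Theorem 2(c) shows that the order of the boundary does not.

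# Supplementary Materials

We write $x_n=\tilde O(t_n)$ if, for some $C$, $|x_n|\le t_n(\log n)^C$ with probability tending to one. A quantity is *negligible*, written $\mathrm{negl}$, if it is $\tilde O(n^{-c})$ for some $c>0$. For arrays these bounds are uniform over entries. For resampled variables the probability covers both data and resampling; Markov's inequality then gives the conditional version.

By sub-Gaussianity, $Z_{ij}=\tilde O(1)$ and $w_i=\tilde O(n^{-1/2})$. By Assumption 3, $h$ and $1/(\sqrt n\,h)$ are negligible.

We use three published facts. In each, the dimension is at most $n^C$, and the coordinate variances of the Gaussian vector or normalized sum are at least $(\log n)^{-C}$. These versions follow from the cited ones by rescaling.

- **(F1)** Take independent centred vectors whose coordinates have sub-exponential norm at most $(\log n)^C$. Their normalized sum and the Gaussian vector with the same covariance give the same probability to all rectangles, up to a uniform $o(1)$ [13, Proposition 2.1].
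- **(F2)** The same conclusion holds for two centred Gaussian vectors whose covariances differ negligibly [14, Proposition 2.1].
- **(F3)** If a Gaussian vector in $\mathbb R^d$ has arbitrary mean and standard deviations at least $\sigma$, its sup norm lies in a given interval of length $t$ with probability at most $Ct\sqrt{\log d}/\sigma$. This is Nazarov's inequality [13, Lemma A.1].

## S1 Proof of Theorem 1

We begin with three lemmas, all under Assumptions 1–3. Let $F$ and $U$ have rows $f_i$ and $u_i$.

**Lemma 1.** *With probability tending to one, $\hat F=\check FH$, where $H^\top H\to I_M$ in probability and*
$$\check f_i=f_i+(B^\top B)^{-1}B^\top u_i+\rho_i,\qquad \sum_i\|\rho_i\|_2^2=\tilde O(1/n).$$
*Moreover $\check Z_i=(\hat u_i^\top,\check f_i^\top)^\top$ satisfies $\check Z_i-Z_i=\tilde O(n^{-1/2})$.*

*Proof.* We have $\|U\|_{\rm op}=O_p(\sqrt n+\sqrt d)=\tilde O(\sqrt d)$. The $M$th singular value of $FB^\top$ is at least $c\sqrt{nd}$ with probability tending to one. Let $\hat V$ contain the leading right singular vectors of $\mathbb X$, and let $P_B$ project onto the columns of $B$. Wedin's theorem gives $\|(I-P_B)\hat V\|_{\rm op}=\tilde O(n^{-1/2})$. Hence $\|(B^\top\hat V)^{-1}\|_{\rm op}=O_p(d^{-1/2})$. Define
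$$\check F=\mathbb X\hat V(B^\top\hat V)^{-1}=F+UB(B^\top B)^{-1}+U(I-P_B)\hat V(B^\top\hat V)^{-1}.$$
The last term has operator norm $\tilde O(n^{-1/2})$, and the middle term has entries $\tilde O(n^{-1/2})$. The matrices $\check F$ and $\hat F$ have the same column space, and $\check F^\top\check F/n\to I_M$. This gives $H$.

Next, $\hat U=(I-P_{\check F})U'$ with $U'=U-(\check F-F)B^\top=U+\tilde O(n^{-1/2})$. Bernstein's inequality and $E(uf^\top)=0$ give $\check F^\top U'/n=\tilde O(n^{-1/2})$. Thus $P_{\check F}U'=\tilde O(n^{-1/2})$. ∎

The statistics do not change when $\hat F$ is replaced by $\check F$, so we use the regressors $\check Z_i$. At the parameter $(0,\gamma^*)+\Delta$, the residual is $\varepsilon_i-v_i$, where
$$v_i=w_i+\rho_i^\top\gamma^*+\check Z_i^\top\Delta .$$
Put $\varphi_0(t)=\bar K(-t)-\tau$, $\varphi_1=K\varphi_0$ and $\psi(t)=\mathbb I(t<0)-\tau$. The symmetry of $K$, the Lipschitz condition and $\int\varphi_1=1/2-\tau$ give
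$$m_0=\int K(t)\int_0^{ht}g(s\mid Z)\,ds\,dt,\qquad |m_0|\le\tfrac12\zeta_2L_0h^2,\qquad m_1=(\tfrac12-\tau)hg+O(h^2). \tag{S.1}$$

**Lemma 2.** *For $l\in\{0,1\}$ and each fixed $C'$, uniformly over $\|\Delta\|_1\le n^{-1/2}(\log n)^{C'}$,*
$$\frac1{\sqrt n}\sum_i\varphi_l\Big(\frac{\varepsilon_i-v_i}h\Big)\check Z_i=\sqrt nE(m_lZ)+\mathbb I(l=0)\Big[\frac1{\sqrt n}\sum_i\psi(\varepsilon_i)Z_i+\sqrt nE\{gZ(w+Z^\top\Delta)\}\Big]+\mathrm{negl}.$$

*Proof.* Let $k$ be any function with $|k(t)|\le C(1+|t|)^{-3}$. Assumption 2 gives
$$\frac1n\sum_i|k(\varepsilon_i/h)|=O_p(h),\qquad E\{k(\varepsilon/h)\mid Z\}=hg\int k+O(h^2). \tag{S.2}$$
Let $x_i=\tilde O(1)$ be arrays of polynomial size that are functions of $(F,U)$. Given $(F,U)$, the errors are independent, so Bernstein's inequality gives
$$\frac1{\sqrt n}\sum_i\big[k(\varepsilon_i/h)-E\{k(\varepsilon_i/h)\mid Z_i\}\big]x_i=\tilde O(\sqrt h). \tag{S.3}$$
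For $x_i=Z_iZ_i^\top$ or $x_i=\sqrt n\,w_iZ_i$, a further application to $n^{-1}\sum_i g_ix_i$ yields
$$\frac1{nh}\sum_ik(\varepsilon_i/h)x_i=E(gx)\int k+\mathrm{negl}. \tag{S.4}$$

Since $v_i=\tilde O(n^{-1/2})=o_p(h)$, Taylor's formula gives
$$\varphi_l\Big(\frac{\varepsilon_i-v_i}h\Big)=\varphi_l(\varepsilon_i/h)-\frac{v_i}h\varphi_l'(\varepsilon_i/h)+O\Big\{\frac{v_i^2}{h^2}(1+|\varepsilon_i/h|)^{-4}\Big\}.$$
By (S.2), the remainder contributes $\tilde O\{1/(\sqrt n\,h)\}$.

Consider the linear term. The part $\rho_i^\top\gamma^*$ contributes $\tilde O\{(nh)^{-1/2}\}$ by the Cauchy–Schwarz inequality. Replacing $\check Z_i$ by $Z_i$ in the rest costs $\tilde O(n^{-1/2})$. Now apply (S.4) with $k=-\varphi_l'$, whose integral is $\mathbb I(l=0)$. The error is uniform because $\|\sqrt n\Delta\|_1=\tilde O(1)$.

In the zero-order term, write $\varphi_l=\mathbb I(l=0)\psi+k$. This $k$ has the required decay, and the conditional mean of $k(\varepsilon/h)$ is $m_l=O(h)$. Its centred part is negligible by (S.3), and
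$$n^{-1/2}\sum_im_l(Z_i)\check Z_i=\sqrt nE(m_lZ)+\tilde O(h).$$
Finally, $n^{-1/2}\sum_i\psi(\varepsilon_i)(\check Z_i-Z_i)$ is negligible by Hoeffding's inequality, applied given $(F,U)$. ∎

**Lemma 3.** *Both the null fit and the penalized fit have $\|\Delta\|_1=\tilde O(n^{-1/2})$. Their residuals therefore equal $\varepsilon_i+\tilde O(n^{-1/2})$.*

*Proof.* For $l=0$, the left side of Lemma 2 is $\sqrt n$ times the gradient of the convex smoothed loss $\hat Q$. By Hoeffding's inequality, (S.1) and Assumption 3, the terms free of $\Delta$ are $O_p(\sqrt{\log d})$ times the standard deviation of $Z_j$, uniformly in $j$.

Write $x=\|\Delta_\gamma\|_2$ and $y=\sum_j\sigma_j|\Delta_{\beta,j}|$. Since $E\{g(Z^\top\Delta)^2\}\ge\underline g\,x^2$, on the set in Lemma 2 we have
$$\langle\nabla\hat Q,\Delta\rangle\ge\underline g\,x^2-O_p\big(\sqrt{\log d/n}\big)(x+y).$$
For the null fit, $y=0$ and this is positive at $x=n^{-1/2}\log n$. By convexity, the minimizer lies inside that sphere.

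For the penalized fit, $\hat\sigma_j/\sigma_j\to1$ uniformly over $j\le d$, and the penalty on the factor block is $C\lambda$-Lipschitz. The radial derivative of the objective is thus at least $\underline g\,x^2+\lambda y/2-C\lambda x$. This is positive on $\{x+y=C''\lambda\}$ for large $C''$. That set has $\ell_1$ radius $\tilde O(n^{-1/2})$, and convexity applies again. ∎

**Proof of Theorem 1.**

*Step I: The unprojected score.* Apply Lemma 2 at the null fit, where the factor block of the left side vanishes. Subtract $A$ times this block from the idiosyncratic block. We have $\|A\|_{\rm op}\le C$, and $\Delta$ cancels because $E(g\xi f^\top)=0$. Hence
$$S^0=\frac1{\nu\sqrt n}\sum_i\psi(\varepsilon_i)\xi_i+\mu^0+\mathrm{negl}.$$
The sum is centred with covariance $\Sigma+AA^\top$. Facts (F1) and (F3) prove the claim for $T^0$.

*Step II: The projection.* Use (S.4) with $k=K$ and $k=K^2$. By (S.2) and Lemmas 1 and 3, replacing $(\varepsilon_i,Z_i)$ by $(r_i,\check Z_i)$ has a negligible effect. Thus
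$$\hat U^\top D\check F/n=AJ+\mathrm{negl},\qquad h\check F^\top D^2\check F/n=R_KJ+\mathrm{negl}.$$
It follows that $\hat u_i^*=\hat u_i-\hat A\check f_iK(r_i/h)$, with $\hat A=A/R_K+\mathrm{negl}$. Lemma 2 with $l=1$ now gives
$$S^p=S^0-\nu^{-1}(A/R_K+\mathrm{negl})\{\sqrt nE(m_1f)+\mathrm{negl}\}. \tag{S.5}$$
If $\tau=1/2$, then $\sqrt nE(m_1f)=O(\sqrt n\,h^2)=\tilde O(1)$. So $S^p=S^0+\mu^p-\mu^0+\mathrm{negl}$, which proves the claim for $T^p$.

*Step III: The multiplier bootstrap.* For every $\tau$, Step II gives $\hat u_i^*=\tilde O(1)$ and $n^{-1}\sum_i\hat u_i^*\hat u_i^{*\top}=\Sigma+\mathrm{negl}$. Also $E\psi_h(e_i)^2=\nu^2+O(h)$. Apply (F1) and (F2) conditionally on the data.

*Step IV: The residual bootstrap.* Let $E^b$ denote expectation under resampling. Lemma 3, (S.2) and (S.3) give
$$E^b(1+|\varepsilon^b/h|)^{-4}=O_p(h),\qquad \hat g:=h^{-1}E^bK(\varepsilon^b/h)=Eg+\mathrm{negl},$$
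$$E^b\psi_h(\varepsilon^b)=\mathrm{negl},\qquad E^b\psi_h(\varepsilon^b)^2=\nu^2+\mathrm{negl}.$$
Moreover $n^{-1/2}\sum_i\check Z_i=\tilde O(1)$. Use the Taylor formula in Lemma 2 and Bernstein's inequality under resampling. Uniformly over $\|\Delta_\gamma\|_2\le n^{-1/2}(\log n)^{C'}$, they give
$$\frac1{\sqrt n}\sum_i\psi_h(\varepsilon_i^b-\check f_i^\top\Delta_\gamma)\check Z_i=\frac1{\sqrt n}\sum_i\{\psi_h(\varepsilon_i^b)-E^b\psi_h\}\check Z_i+\frac{\hat g}{\sqrt n}\sum_i\check Z_i\check f_i^\top\Delta_\gamma+\mathrm{negl}.$$
The factor block and convexity show that the bootstrap fit has $\Delta_\gamma=\tilde O(n^{-1/2})$. In the idiosyncratic block the linear term vanishes, because $\hat U^\top\check F=0$. What remains is a sum of conditionally independent centred vectors with covariance $\nu^2\Sigma+\mathrm{negl}$. Facts (F1)–(F3) finish the proof. ∎

Let $q_\alpha$ be the upper $\alpha$-quantile of $\|G\|_\infty$, and put $\pi_n(\alpha)=P(\|G+AN'+\mu\|_\infty>q_\alpha)$. Theorem 1 implies that, for every small $\epsilon>0$,
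$$\pi_n(\alpha-\epsilon)-o(1)\le\alpha_n\le\pi_n(\alpha+\epsilon)+o(1). \tag{S.6}$$
The limits and bounds below are continuous in $\alpha$, so it suffices to study $\pi_n$.

## S2 Proofs of Theorems 2 and 3

Put $\delta=(\bar g-\underline g)/2$ and $g_m=(\bar g+\underline g)/2$. The first lemma bounds the extra variance and the factor estimation bias jointly.

**Lemma 4.** *Under Assumptions 1–3, there is a $d\times(M+1)$ matrix $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$ and*
$$\big[\,A,\ \nu^{-1}\sqrt nE(gw\xi)\,\big]=\Sigma^{1/2}\,\Gamma\,\operatorname{diag}(aI_M,b_F)+\mathrm{negl}.$$

*Proof.* Let $W=w/\omega$; if $\omega=0$, let $W$ be an independent standard normal variable. The coordinates of $(f,W)$ are orthonormal in $L^2$. For $(y,t)\in\mathbb R^{M+1}$, set
$$p=J^{-1}\{y-tE(gfW)\},\qquad x=f^\top p+tW,\qquad z=E(gxW).$$
Then $E(gxf)=y$. Hence $R(y,t)=gx-f^\top y-zW$ is orthogonal to $(f,W)$, and it is linear in $(y,t)$.

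The bounds on $g$ give $g^2\le2g_mg-\bar g\underline g$. Also $E(gx^2)=p^\top y+tz$ and $Ex^2=\|p\|_2^2+t^2$. Therefore
$$\begin{aligned}ER^2&=E(g^2x^2)-\|y\|_2^2-z^2\\&\le\big(2g_mp^\top y-\bar g\underline g\|p\|_2^2-\|y\|_2^2\big)+\big(2g_mtz-z^2-\bar g\underline g\,t^2\big)\\&\le a^2\|y\|_2^2+\delta^2t^2 .\end{aligned}$$
The last step maximizes over $p$ and $z$. By Bessel's inequality, the linear map $\Gamma(y,t)=\Sigma^{-1/2}E\{uR(y/a,t/\delta)\}$ is a contraction. Finally,
$$E\{uR(y,t)\}=Ay+tE(gW\xi)-zE(Wu).$$
The linear form $z$ has bounded coefficients. For $\omega>0$, Assumption 1 gives $\|E(Wu)\|_\infty\le C\|\gamma^*\|_2/(d\omega)=\tilde O(d^{-1/2})$; for $\omega=0$ this term vanishes. Since $b_F=\sqrt n\,\omega\delta/\nu=\tilde O(1)$, the claim follows. ∎

The lemma has two consequences. First, up to negligible errors, each row $j$ has a number $t_j\in[0,1]$ with
$$\|A_j\|_2=a\sigma_jt_j,\qquad \nu^{-1}\sqrt n\,|E(gw\xi_j)|\le\sigma_jb_F\sqrt{1-t_j^2}. \tag{S.7}$$
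Since $E\xi_j^2=\sigma_j^2+\|A_j\|_2^2$, (S.1) gives, uniformly in $j$,
$$|\mu_j^0|\le\sigma_jb_n+o(1). \tag{S.8}$$

Second, suppose $nh^4\to0$, and $\tau=1/2$ in the case of $T^p$. After multiplication by $(\Sigma+AA^\top)^{-1/2}$, the parts of $\mu$ involving $m_0$ and $m_1$ have Euclidean norm $O(\sqrt n\,h^2)$. Dropping them changes the Gaussian law by $o(1)$ in total variation. With $N\sim N(0,I_d)$, Lemma 4 and (F3) give
$$\pi_n(\alpha)=P\big(\|\Sigma^{1/2}\{N+\Gamma(aN',b_F)\}\|_\infty>q_\alpha\big)+o(1). \tag{S.9}$$

**Lemma 5.** *Suppose $\lambda_{\min}(\Sigma)\ge c$, $\|\Sigma\|_1\le C$, $\|A\|_{\rm op}\le C$ and $\|\mu\|_2\le C\sqrt{\log d}$. Let $q_*=\min_k\sigma_k\sqrt{2\log d}$. Then $q_\alpha\ge q_*-o(1)$. If some index $j$ satisfies $\max_{k\ne j}|\mu_k|\le(1-c)q_*$, then*
$$\pi_n(\alpha)=\alpha+(1-\alpha)P(|G_j+A_jN'+\mu_j|>q_\alpha)+o(1).$$

*Proof.* Each coordinate of $G$ has absolute correlation above $(\log d)^{-2}$ with at most $C\log^2d$ others. A greedy choice gives $cd/\log^2d$ coordinates with mutual correlations at most $(\log d)^{-2}$. By Slepian's inequality, their standardized maximum dominates that of an equicorrelated vector, which is $\sqrt{2\log d}-o_p(1)$. This proves the first claim.

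Let
$$I=\{k:|\mu_k|+\|A_k\|_2+|\Sigma_{kj}|>1/\log d\}.$$
Then $j\in I$ and $|I|=O(\log^3d)$. Hence $\max_{k\in I}(|G_k|+|A_kN'|)=O_p(\sqrt{\log\log d})$. With probability tending to one, no coordinate of $G$ in $I$ exceeds $q_\alpha$ in absolute value. The same is true for $G+AN'+\mu$ on $I\setminus\{j\}$.

The vector $G'=G-\Sigma_{\cdot j}G_j/\sigma_j^2$ is independent of $(G_j,N')$. Outside $I$, both $G$ and $G+AN'+\mu$ differ from it by $O_p(1/\log d)$ uniformly. By (F3), the three events that these vectors exceed $q_\alpha$ outside $I$ coincide up to probability $o(1)$. Each therefore has probability $\alpha+o(1)$. Independence gives the formula. ∎

**Proof of Theorem 2(a).** By the Cauchy–Schwarz inequality, $\|\mu^0\|_2\le C\sqrt n(\omega+h^2)=O(\sqrt{\log d})$. By (S.8) and the hypothesis, $\|\mu^0\|_\infty\le(1-c)q_*$ for large $n$. Lemma 5 gives $\pi_n(\alpha)\to\alpha$. For $T^p$ the same argument applies, because $\|\mu^p-\mu^0\|_2=O(\sqrt n\,h^2)=o(\sqrt{\log d})$. ∎

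**The extremal models.** The remaining proofs use the following construction.

*Densities.* For $g_0\in[\underline g,\bar g]$, take a triangle with slopes $\pm L_0$ and apex $(0,g_0)$. By (1), its mass on each half-line is below $\min(\tau,1-\tau)$. Add low, distant triangles to make the two masses $\tau$ and $1-\tau$. If $g_0<\bar g$, we may move the apex slightly, so that the density equals $g_0+L_0t$ or $g_0-L_0t$ near zero. All these densities satisfy Assumption 2.

The density may be selected by auxiliary variables. Given $Z$ it is then a mixture, which still satisfies Assumption 2 and has $\tau$-quantile zero. By the tower property, $A$ and $\mu$ can be computed from the selected density.

*Latent variables.* Let $\varsigma$ be a random sign and $\chi=(\chi_0,\dots,\chi_M)$ a sub-Gaussian vector with
$$E\{\chi\,\mathbb I(\varsigma=\pm1)\}=0,\qquad E\{\chi\chi^\top\mathbb I(\varsigma=\pm1)\}=I/2. \tag{S.10}$$
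Put $c_{+}=(\underline g/g_m)^{1/2}$ and $c_{-}=(\bar g/g_m)^{1/2}$. For $1\le k\le M$, define
$$f_k=c_\varsigma\chi_k,\qquad V_k=\varsigma c_{-\varsigma}\chi_k,\qquad W=\chi_0,\qquad V_0=\varsigma\chi_0 .$$
These $2M+2$ variables are centred and orthonormal. Let the density at zero be $\bar g$ when $\varsigma=1$ and $\underline g$ otherwise. Direct calculation gives
$$J=\frac{\bar g\underline g}{g_m}I_M,\qquad E(gV_kf_k)=a\,\frac{\bar g\underline g}{g_m},\qquad E(gV_0W)=\delta . \tag{S.11}$$
All other $g$-weighted products of distinct variables have mean zero.

*Embedding.* Reserve a fixed number of special coordinates of $u$, and give them zero loadings. Among the remaining bulk coordinates, let the columns of $B$ be the indicators of $M$ disjoint groups of equal size $d_0\asymp d$. Let $v$ be the normalized first column. For a scale $\eta_0>0$ and an independent standard normal vector $N$, set
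$$u_{\rm bulk}=\eta_0\{(I-vv^\top)N+vW\},\qquad \gamma^*=(\omega\sqrt{d_0}/\eta_0,0,\dots,0)^\top .$$
Then $w=\omega W$ and $\operatorname{Cov}(u_{\rm bulk})=\eta_0^2I$. The bulk rows of $A$ vanish, and the bulk entries of $\mu$ are negligible.

**Proof of Theorem 2(b).** Fix a small $\eta>0$ and run the construction with $\bar g-\eta$ in place of $\bar g$. This makes both slopes available and changes $a$, $b_F$ and $b_n$ by factors $1+O(\eta)$. Let $t$ attain the maximum in the modified $b_n$.

Take $\eta_0=1$ and one special coordinate,
$$u_1=\varrho^{-1}\big\{\sqrt{1-\eta^2}\,\big(tV_1+\sqrt{1-t^2}\,V_0\big)+\eta N_1\big\},$$
where $N_1$ is an independent standard normal variable. Then $\Sigma=\operatorname{diag}(\varrho^{-2},1,\dots,1)$. By (S.11),
$$\xi_1=\varrho^{-1}\big\{\sqrt{1-\eta^2}\;l_\varsigma^\top\chi+\eta N_1\big\},\qquad l_\varsigma^\top\chi=t(\varsigma c_{-\varsigma}-ac_\varsigma)\chi_1+\varsigma\sqrt{1-t^2}\,\chi_0 .$$
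Since $c_->ac_+$, the norms $\|l_\pm\|_2$ are bounded away from zero uniformly in $t$. Their squares sum to $2(1+a^2t^2)$.

We now choose the law of $(\varsigma,\chi)$ to make $|l_\varsigma^\top\chi|$ constant. Let
$$P(\varsigma=\pm1)=p_\pm=\frac{\|l_\pm\|_2^2}{2(1+a^2t^2)}.$$
Given $\varsigma$, let $\sqrt{2p_\varsigma}\,\chi$ have a symmetric random sign as its component along $l_\varsigma$, and an independent standard normal vector in the orthogonal complement. Then (S.10) holds and $|l_\varsigma^\top\chi|=\sqrt{1+a^2t^2}$.

Give the density the slope $L_0\operatorname{sign}(l_\varsigma^\top\chi)$ near zero. By (S.1) and dominated convergence, the mean of $\psi_h(\varepsilon)$ under this density is
$$\{\operatorname{sign}(l_\varsigma^\top\chi)+o(1)\}\,\zeta_2L_0h^2/2 .$$
Together with (S.11), this gives
$$\mu_1^0=\varrho^{-1}\sqrt{1-\eta^2}\,\Big\{b_F\sqrt{1-t^2}+(1+o(1))\,b_S\sqrt{1+a^2t^2}\Big\}.$$
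For small $\eta$ we get $\mu_1^0\ge(1+c)\sqrt{2\log d}$. Since $q_\alpha=\sqrt{2\log d}+o(1)$, it follows that $\pi_n(\alpha)\to1$. For $T^p$, take $t=0$. Then $A=0$ and $\mu^p=\mu^0$, so the same argument applies with $b_F+b_S$.

Assumptions 1–4 hold by construction. The further conditions in [5] hold as well. Indeed, $u^\top u$ is $u_1^2+W^2$ plus a $\chi^2_{d-2}$ variable, so its fourth central moment is $O(d^2)$. The variances of the products $u_ku_l$ are bounded below, because $u_1$ contains independent Gaussian noise and each bulk coordinate is within $O(d^{-1/2})$ of the corresponding coordinate of $N$ in $L^4$. ∎

**Proof of Theorem 2(c).** Keep $B$ and $\gamma^*$, let $Z\sim N(0,I)$, and put $W=v^\top u_{\rm bulk}$. Let the density at zero be $\bar g-\eta$ if $u_1W>0$ and $\underline g$ otherwise, with slope $L_0\operatorname{sign}(u_1)$. Then $A=0$. Since $E|u_1W|=2/\pi$ and $E|u_1|=\sqrt{2/\pi}$,
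$$\mu_1^p=\mu_1^0=\{1+O(\eta)+o(1)\}\big\{(2/\pi)b_F+\sqrt{2/\pi}\,b_S\big\}.$$
The conclusion follows as in (b). ∎

**Proof of Theorem 3.** By (S.9), we may assume $[A,\mu]=\Sigma^{1/2}\Gamma\operatorname{diag}(aI_M,b_F)$. Let $j$ maximize $|\mu_j|/\sigma_j$. Under Assumption 4, every correlation $r_{jk}$ with $k\ne j$ satisfies $|r_{jk}|\le1-c$. Since $\|\Sigma^{-1/2}\mu\|_2\le b_F$,
$$\frac{2\mu_k^2}{\sigma_k^2}\le\frac{\mu_j^2}{\sigma_j^2}+\frac{\mu_k^2}{\sigma_k^2}\le(1+|r_{jk}|)\,b_F^2 .$$
So Lemma 5 applies. It also gives $q_\alpha/\sigma_j\ge\ell_n-o(1)=b_F-x-o(1)$. By (S.7),
$$P(|G_j+A_jN'+\mu_j|>q_\alpha)\le\Phi\Bigg(\frac{x+o(1)-b_F\big(1-\sqrt{1-t_j^2}\big)}{\sqrt{1+a^2t_j^2}}\Bigg)+o(1).$$
Along a subsequence with $t_j\to0$, the limit superior is at most $\Phi(x)$. Along a subsequence where $t_j$ has a positive limit, it is zero because $b_F\to\infty$. This proves the upper bound.

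For attainment, let $\varsigma$ be symmetric and let $\chi$ be an independent standard normal vector. Take $\eta_0=1$ and $u_1=V_0/\varrho$. The model assumptions hold, with $u_1$ now exactly Gaussian. We have $A=0$, $\mu_1=b_F/\varrho+o(1)$ and $q_\alpha=\sqrt{2\log d}+o(1)$. Lemma 5 gives the limit $\alpha+(1-\alpha)\Phi(x)$. ∎

## S3 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Select the densities of Section S2 so that
$$g=\underline g+(\bar g-\underline g)\,\mathbb I(f_1>0,\ u_1>0).$$
Then $J$ is diagonal. The vectors $E(gu_1f)$ and $E(gf)$ vanish outside their first coordinates, which are $(\bar g-\underline g)/(2\pi)$ and $(\bar g-\underline g)/(2\sqrt{2\pi})$. So $A_1E(gf)$ is a positive constant.

We have $S^0=\tilde O(1)$ and $\sqrt n\,h\ge n^c$. Hence (S.1) and (S.5) give
$$S_1^p=\sqrt n\,h\,\Big\{\frac{(\tau-1/2)A_1E(gf)}{\nu R_K}+o_p(1)\Big\}.$$
Thus $T^p$ grows like a power of $n$. By Theorem 1, the bootstrap critical values are $O_p(\sqrt{\log d})$. ∎

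**Proof of Theorem 5.** Anderson's inequality, applied given $N'$, yields $\pi_n(\alpha)\ge\alpha$. It remains to compute the supremum.

*Step I: Upper bound.* With $\Gamma$ from Lemma 4, define on $\mathbb R^{M+1}$
$$\phi(x)=P\big(\|\Sigma^{1/2}\{\Gamma x+(I-\Gamma\Gamma^\top)^{1/2}N\}\|_\infty>q_\alpha\big).$$
This is an even test function with $E\phi(\Xi_0)=\alpha$. By (S.9) and $b_F\to b$, we have $\pi_n(\alpha)=E\phi(\Xi_1)+o(1)$.

Since $\phi$ is even, $\Xi_1$ may be replaced by the equal mixture of $\Xi_1$ and $-\Xi_1$. The likelihood ratio of this mixture with respect to $\Xi_0$ is proportional to
$$\exp\Big\{\frac{a^2\|y\|_2^2}{2(1+a^2)}\Big\}\cosh(bz).$$
The Neyman–Pearson lemma gives $E\phi(\Xi_1)\le\Psi_M(\alpha,a,b)$. This bound is concave in $\alpha$, hence continuous, so (S.6) transfers it to $\alpha_n$.

*Step II: Sharpness.* The set $\mathcal C$ is closed, convex and symmetric, and it contains a neighbourhood of zero. Thus $\mathcal C=\bigcap_{j\ge1}\{x:|p_j^\top x|\le1\}$ for some nonzero vectors $p_j$. Put $\|x\|_{(k)}=\max_{j\le k}|p_j^\top x|$.

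Fix $k$. Use the construction of Section S2 with a symmetric $\varsigma$, an independent standard normal $\chi$, and
$$d=n,\qquad \eta_0=1/\log n,\qquad \omega=\frac{b\nu}{\delta\sqrt n}.$$
With independent standard normal variables $N_j$, take the special coordinates
$$u_j=p_j^\top(V_1,\dots,V_M,V_0)^\top+\eta_0N_j,\qquad j\le k.$$
Assumptions 1–3 hold. Since $\eta_0\sqrt{\log d}\to0$, the bulk coordinates and the added noise contribute $o_p(1)$ to the maxima. By (S.11),
$$\|G\|_\infty\Rightarrow\|\Xi_0\|_{(k)},\qquad \|G+AN'+\mu\|_\infty\Rightarrow\|\Xi_1\|_{(k)} .$$
Both limits have continuous distribution functions that are strictly increasing on $(0,\infty)$. Hence $\alpha_n\to P(\|\Xi_1\|_{(k)}>q^{(k)})$, where $q^{(k)}$ is the upper $\alpha$-quantile of $\|\Xi_0\|_{(k)}$.

As $k\to\infty$, the seminorms $\|\cdot\|_{(k)}$ increase to the gauge of $\mathcal C$, and $q^{(k)}\to1$. The limiting rejection probabilities therefore tend to $P(\Xi_1\notin\mathcal C)=\Psi_M(\alpha,a,b)$. ∎
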